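# All Lengths for the Price of One - Near-Quadratic Motif Discovery in Noisy Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A motif is a shape that recurs within a time series, and its length is rarely known in advance. Finding the nearest neighbour of every subsequence takes $O(n^2)$ time for one length, and the known exact methods take cubic worst-case time for all lengths. The $k$-Motiflets method of Schäfer and Leser pays this price when it learns the motif length.

In this paper, we show that measurement noise removes the extra factor $n$. Let the samples be independent, lie in $[0,1]$ and have noise level at least $\sigma$. The underlying signal is arbitrary. We give a deterministic algorithm that finds the exact z-normalized nearest neighbours of all subsequences of all lengths in $\tilde O(n^2/\sigma^6)$ time, in expectation and with high probability. This yields the exact top pair motif of every length. With $O(Kn^2)$ additional time, it reproduces the approximate $k$-Motiflets for all lengths and all $k\le K$. For a single length $l$, the neighbours take only $\tilde O(n^2/(\sigma^3\sqrt l))$ time. The output is correct on every input, as the noise affects only the running time.

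We add two conditional lower bounds. Under the Strong Exponential Time Hypothesis, the exponent 2 is optimal even at a constant noise level. Without noise, finding all nearest neighbours in a binary series is at least as hard as clique detection, so combinatorial algorithms need essentially cubic time under the clique conjecture.

## 1 Introduction

Motif discovery (MD) searches a time series (TS) for subsequences that closely resemble one another. Most definitions of MD take a motif length $l$ and a distance threshold as input. Schäfer and Leser [1] replaced the threshold by the number $k$ of occurrences, which led to *$k$-Motiflets*. They also proposed rules for learning both $k$ and $l$ from the data.

Learning $l$ is expensive. Their algorithm takes $O(kn^2)$ time on a TS of length $n$ and is rerun for every length under consideration. The same obstacle appears in variable-length motif enumeration [4, 5], in the pan matrix profile [6], and in anomaly detection at unknown length [7]. There are $\Theta(n^2)$ subsequences, most with $\Theta(n)$ possible partners. Pruning often helps, but to our knowledge no exact method was known to be near-quadratic on a broad class of inputs.

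We prove such a bound for every bounded signal that is observed with a constant level of independent noise. The reason is a property of the data. In a noisy TS, a list of only $O(\log n)$ offsets contains the nearest neighbour of a subsequence of length $l$, even as both of its ends move by nearly $\sqrt l$ positions. Hence nearly $l$ subsequences can share one search. This holds even for periodic or constant signals, where a large share of all offsets would tie without the noise.

Our contributions are the following. Throughout, $\tilde O$ hides powers of $\log n$, and "$\sigma$-noisy" refers to the model of independent bounded samples in Definition 5.

1. We preprocess a $\sigma$-noisy TS in $\tilde O(n^2/\sigma^6)$ time. Afterwards, the exact nearest neighbour of any subsequence, within any interval of non-overlapping positions, is found in $O(\log^2 n)$ time (Theorem 1).
2. For such series we obtain the exact pan matrix profile, and the approximate $k$-Motiflets of [1] for all lengths. For constant $\sigma$, this costs what one length cost before, up to logarithmic factors (Theorem 2).
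3. For constant $\sigma$ and a single length $l=n^{\Omega(1)}$, we compute the exact matrix profile in truly subquadratic time (Theorem 3).
4. Under standard hardness conjectures, we show that the exponent 2 cannot be lowered for all lengths (Theorem 4), and that combinatorial algorithms for the pan matrix profile cannot reach it without noise (Theorem 5).

## 2 Background and Definitions

We first recall the distance and the motif definitions, and then introduce the noise model. We count operations on a real RAM with square roots.

**Definition 1.** *Time series and windows*: A TS is a sequence $T=(t_1,\dots,t_n)\in[0,1]^n$. A *window* $I$ is a set of consecutive positions in $[n]=\{1,\dots,n\}$, identified with the subsequence it holds. Its mean is $\mu_I$, and $I+\delta$ is its shift by the *offset* $\delta$.

Any known bounded range can be rescaled to $[0,1]$ without changing the following distance.

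**Definition 2.** *z-normalized Euclidean distance*: Let
$$\operatorname{cov}(I,\delta)=\sum_{p\in I}(t_p-\mu_I)(t_{p+\delta}-\mu_{I+\delta}),\qquad V(I)=\operatorname{cov}(I,0).$$
For windows of length $l$,
$$\text{z-ED}(I,I+\delta)^2=2l\left(1-\frac{\operatorname{cov}(I,\delta)}{\sqrt{V(I)\,V(I+\delta)}}\right).$$

The fraction is the *correlation* of the two windows. Constant windows cannot be normalized, so they serve neither as queries nor as answers. For fixed $I$, minimizing the distance is the same as maximizing the *score*
$$s(I,\delta)=\operatorname{cov}(I,\delta)/\sqrt{V(I+\delta)}.$$

As in [1], the windows $I$ and $I+\delta$ *overlap* if $|\delta|\le |I|/2$. An offset is *admissible* for $I$ if $I+\delta\subseteq[n]$ and $|\delta|>|I|/2$.

**Definition 3.** *Interval query*: Given a window $I$ and an interval $R$ of admissible offsets, return the $\delta\in R$ that minimizes $\text{z-ED}(I,I+\delta)$. Ties go to the smallest offset.

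### 2.1 Profiles and k-Motiflets

The *matrix profile* of length $l$ records the nearest non-overlapping neighbour of each window of length $l$, and its distance [2]. Its smallest entry is the *top pair motif*, and its largest entry is the *top discord*. The *pan matrix profile* consists of the matrix profiles of all lengths [6].

**Definition 4.** *Neighbour list*: Start with an empty list for $I$. Repeatedly append the window nearest to $I$ that overlaps neither $I$ nor a window already listed, until none is left.

Together with $I$, a list holds at most $2n/l$ windows.

The *extent* of a set of windows is its largest pairwise distance. The top $k$-Motiflet is a set of $k$ pairwise non-overlapping windows of least extent. Algorithm 1 of [1] forms one candidate from each window and the first $k-1$ entries of its neighbour list, and returns a candidate of least extent. We call this output the *approximate $k$-Motiflet*. For $k=2$ it is exactly the top pair motif.

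### 2.2 Noisy Time Series

**Definition 5.** *$\sigma$-noisy TS*: A random TS is $\sigma$-noisy if its samples $t_p\in[0,1]$ are independent and
$$g_p:=\tfrac12\,\mathbb E|t_p-t'_p|\ge\sigma\quad\text{for all }p,$$
where $t'_p$ is an independent copy of $t_p$.

The distributions may be discrete and may differ from position to position. The algorithm does not know them. Examples are:

- any signal in $[0,1-w]$ plus uniform noise in $[0,w]$, with $\sigma=w/6$;
- any binary string whose bits are flipped independently with probability $q$, with $\sigma=q(1-q)$.

Our bounds also hold for mixtures of $\sigma$-noisy series, by conditioning. The signal may therefore be random with arbitrary dependencies, as long as the samples are independent given the signal.

## 3 Related Work

| Task | Method | Time | Setting |
|---|---|---|---|
| Matrix profile, one length | STOMP [3] | $O(n^2)$ | worst case |
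| | Theorem 3 | $\tilde O(n^2/(\sigma^3\sqrt l))$ | $\sigma$-noisy |
| Pair motifs, all lengths | VALMOD [5] | cubic | worst case |
| Pan matrix profile | SKIMP [6] | cubic | worst case |
| Both of the above | Theorem 2 | $\tilde O(n^2/\sigma^6)$ | $\sigma$-noisy |
| Approximate $k$-Motiflets, all lengths | [1] | $O(kn^3)$ | worst case |
| | Theorem 2 | $\tilde O(n^2/\sigma^6)+O(kn^2)$ | $\sigma$-noisy |

MOEN [4], VALMOD [5] and MERLIN [7] use information from one length to prune the search at the next. VALMOD is closest to our approach. It keeps a few candidates per window, ranked by a lower bound, and recomputes when these do not suffice. There is no general guarantee that recomputation is rare. Panache [8] treats all lengths in one pass, but maintains upper bounds on the profile instead of its exact values.

For a single length, Quick-Motif [9] prunes groups of consecutive windows. Ceccarello and Gamper [10] find the top pairs by hashing, at a cost that depends on how far these pairs stand out.

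Without normalization and the overlap rule, the pan matrix profile is a $(\min,+)$ matrix product. Our scheme of solving a coarse grid and then checking near-optimal candidates follows the first phase of the bounded-difference product of Bringmann et al. [11]. Alman and Vassilevska Williams [12] recently saved a small power of $n$ for general $(\min,+)$ products. The hypotheses we use in Section 6 are not among those they refute.

Our model is a form of smoothed analysis [13], which Andoni and Krauthgamer applied to strings [14]. Lemma 2 is related to the winner-gap bounds of Beier and Vöcking [15] and of Röglin and Teng [16]. Its proof uses a slightly perturbed copy of the input, as in Chatterjee's method for fluctuation bounds [17]. Here the gap must grow like $\sqrt l$, although the competing windows share their noise and the noise may be discrete.

## 4 Exact Neighbours at All Lengths

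This section proves our main result. We give the intuition in Section 4.1, the algorithm in Section 4.2, and the analysis in Sections 4.3 and 4.4.

**Theorem 1.** *A deterministic algorithm preprocesses any $T\in[0,1]^n$ in $\tilde O(n^3)$ time and then answers every interval query exactly in $O(\log^2 n)$ time. If $T$ is $\sigma$-noisy, the preprocessing takes $\tilde O(n^2/\sigma^6)$ time, both in expectation and with probability $1-O(n^{-4})$. The algorithm is not given $\sigma$.*

### 4.1 Intuition

Let $\sigma$ be constant and consider lengths near $L$. Moving the ends of a window by $B$ positions changes each covariance by $O(B)$. Noise spreads the leading covariances over a range of about $\sqrt L$. If $B$ is a little below $\sqrt L$, only a few offsets should be able to take the lead during such a move.

We therefore round both ends of every window to a grid of spacing $B$, and scan all offsets only for the rounded windows. There are $O(nL/B^2)=\tilde O(n)$ of these, so the scans take $\tilde O(n^2)$ time.

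### 4.2 The Algorithm

We store prefix sums of $t_p$, and of $t_pt_{p+\delta}$ for every $\delta$. This takes $O(n^2)$ time, after which any score or distance costs $O(1)$. Put $\lambda=\lceil 10\ln n\rceil$.

For a power of two $L$, *scale* $L$ consists of the windows with $L\le|I|<2L$. Cut the positions into consecutive cells of size $B$. The *core* of $I$ is the union $C$ of the complete cells inside $I$. Thus $|I\setminus C|\le b$, where $b=2(B-1)$.

**Lemma 1.** *Let $C\subseteq I$ be windows with $|C|=m$ and $|I\setminus C|\le b$. If $I+\delta\subseteq[n]$ and $V(C+\delta)>0$, then*
$$|s(I,\delta)-s(C,\delta)|\le\eta_\delta:=\frac{b\sqrt m}{V(C+\delta)}.$$

*Proof.* Adding a pair $(x,y)$ to $r$ pairs with means $\mu,\mu'$ changes their covariance sum by $\frac r{r+1}(x-\mu)(y-\mu')$, which lies in $[-1,1]$. Write $\nu^2=V(C+\delta)$ and $\nu'^2=V(I+\delta)$. Then
$$|\operatorname{cov}(I,\delta)-\operatorname{cov}(C,\delta)|\le b,\qquad 0\le\nu'^2-\nu^2\le b,$$
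and hence $0\le 1/\nu-1/\nu'\le b/(2\nu^3)$.

Every window of length $m$ has $V\le m/4$. So $\nu\le\sqrt m/2$, and Cauchy–Schwarz gives $|\operatorname{cov}(C,\delta)|\le\nu\sqrt m/2$. The scores thus differ by at most $b/\nu+b\sqrt m/(4\nu^2)\le\eta_\delta$. ∎

**Definition 6.** *Shortlist*: Let $J$ be a set of offsets admissible for $C$, and put $Y_\delta=s(C,\delta)-\eta_\delta$. The shortlist of $(C,J)$ consists of all $\delta\in J$ with
$$Y_\delta+2\eta_\delta\ge\max_{\delta'\in J}Y_{\delta'}.$$
Offsets with $V(C+\delta)=0$ are always listed and are left out of the maximum.

**Algorithm 1: Preprocess scale $L$**

1. Let $B$ be the largest power of two that is at most $\max(1,\sqrt L/2)$.
2. For each core $C$, build one balanced binary tree over its positive admissible offsets and one over its negative admissible offsets. Each node represents an interval $J$.
3. If $B=1$, every core equals its window. Store the best offset of each node and stop.
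4. Otherwise, store the shortlist of $(C,J)$ at each node.
5. If some shortlist has at least $8\lambda$ entries, halve $B$ and return to step 2.

To answer a query $(I,R)$, take the core $C$ of $I$. The offsets in $R$ have one sign and are admissible for $C$, so $R$ is the disjoint union of $O(\log n)$ nodes. We evaluate $s(I,\delta)$ for every offset stored at these nodes and return the best. This takes $O(\log^2 n)$ time.

*Correctness:* The case $B=1$ is immediate. Otherwise, let $\delta$ be optimal for $I$ within a node $J\subseteq R$. If $V(C+\delta)=0$, then $\delta$ is listed. If not, Lemma 1 gives
$$Y_\delta+2\eta_\delta\ge s(I,\delta)\ge s(I,\delta')\ge Y_{\delta'}$$
for all $\delta'\in J$ with $V(C+\delta')>0$. So every optimal offset is listed, on every input.

### 4.3 Shortlists Are Short

**Lemma 2.** *Let $T$ be $\sigma$-noisy. Fix a window $C$ of length $m$ and a set $J$ of offsets admissible for $C$, all of one sign. Suppose that*
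$$m\ge 10^6\lambda^7/\sigma^6\qquad\text{and}\qquad b\le\frac{\sigma^3}{24}\sqrt{m/\lambda}.$$
*Then the shortlist of $(C,J)$ has at least $8\lambda$ entries with probability at most $5n^2e^{-\lambda}$.*

The noise in each candidate window acts as a fingerprint that is nearly uncorrelated with all other candidates. Pushing $C$ slightly towards the fingerprints of any $\lambda$ listed offsets makes these offsets the $\lambda$ best. The push changes probabilities by a limited factor, and only one set can be the $\lambda$ best at a time. So there cannot be many $\lambda$-sets of listed offsets.

We use the inequalities of Hoeffding, McDiarmid and Bernstein [21]. We need the last in the following form. A sum of independent centred terms, each at most $M$ in absolute value and with total variance at most $v$, exceeds $\sqrt{2vu}+\frac23Mu$ in absolute value with probability at most $2e^{-u}$.

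*Proof.* By reversing time, we may assume that the offsets are positive. Let $F$ be the first $\lceil m/2\rceil$ positions of $C$. Every $\delta\in J$ exceeds $m/2$, so $F$ is disjoint from every $C+\delta$. Inner products below are sums over $p\in F$.

**Step 1: Fingerprints.** Define $\varphi_p(z)=\Pr[t_p<z]-\Pr[t_p>z]\in[-1,1]$. Exchanging $t_p$ with an independent copy shows that
$$\mathbb E\,\varphi_p(t_p)=0,\qquad \mathbb E[\varphi_p(t_p)\,t_p]=\mathbb E[\operatorname{sgn}(t_p-t_p')\,t_p]=g_p.$$
For $\delta\in J$ and $p\in C$, put
$$\xi^\delta_p=\varphi_{p+\delta}(t_{p+\delta}),\qquad y^\delta_p=t_{p+\delta}-\mu_{C+\delta},\qquad \nu_\delta=\sqrt{V(C+\delta)}.$$
Also put $G_\delta=\sum_{p\in F}g_{p+\delta}\ge\sigma m/2$. We claim that, with probability at least $1-4n^2e^{-\lambda}$,
$$\left|\langle\xi^\delta,y^{\delta'}\rangle-\mathbf 1[\delta=\delta']\,G_\delta\right|\le5\sqrt{m\lambda}\qquad\text{for all }\delta,\delta'\in J.\tag{1}$$

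To see this, write
$$\langle\xi^\delta,y^{\delta'}\rangle=\sum_{p\in F}\xi^\delta_p\,t_{p+\delta'}-\mu_{C+\delta'}\sum_{p\in F}\xi^\delta_p.$$
The first sum has mean $\mathbf 1[\delta=\delta']\,G_\delta$. It depends on at most $2m$ independent samples, and each of them changes it by at most 3. By McDiarmid's inequality, it deviates by more than $3\sqrt{m\lambda}$ with probability at most $2e^{-\lambda}$. By Hoeffding's inequality, $|\sum_p\xi_p^\delta|>2\sqrt{m\lambda}$ has probability at most $2e^{-\lambda}$. Since $|\mu_{C+\delta'}|\le1$, a union bound proves the claim.

Event (1) depends only on samples outside $F$. Fix all these samples so that (1) holds. Then
$$\sqrt m\,\nu_\delta\ge\langle\xi^\delta,y^\delta\rangle\ge\sigma m/2-5\sqrt{m\lambda}\ge\sigma m/3,$$
and therefore
$$\sigma\sqrt m/3\le\nu_\delta\le\sqrt m/2.\tag{2}$$

The remaining randomness is $x=(t_p)_{p\in F}$, whose distribution is unchanged. The margins $\eta_\delta$ are now fixed. Since $y^\delta$ sums to zero over $C$, we have $\operatorname{cov}(C,\delta)=\sum_{p\in C}t_py_p^\delta$. Hence
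$$Y_\delta(x)=\text{const}_\delta+\langle x,y^\delta\rangle/\nu_\delta.$$

Put $\theta=1/\sqrt{m\lambda}$, $\tau=\sigma^2/\sqrt\lambda$ and $\gamma_\delta=\theta\sigma G_\delta/\nu_\delta$. By (2) and the bound on $b$,
$$\gamma_\delta\ge\frac{\sigma^2\sqrt{m/\lambda}}{2\nu_\delta}\ge\tau,\qquad 2\eta_\delta\le\frac{6b}{\sigma\nu_\delta}\le\frac{\gamma_\delta}2.\tag{3}$$

**Step 2: Promoting a set of offsets.** Fix $S\subseteq J$ with $|S|=\lambda$, and let
$$a_p=\theta\,\frac{\sigma}{g_p}\sum_{\delta\in S}\xi_p^\delta\qquad(p\in F).$$
Then $|a_p|\le\sqrt{\lambda/m}\le1$.

We construct $x^S$ from $x$, independently in each coordinate. Draw a fresh copy $\tilde x_p$ of $x_p$. With probability $|a_p|$, replace $x_p$ by $\max(x_p,\tilde x_p)$ if $a_p>0$, and by $\min(x_p,\tilde x_p)$ if $a_p<0$. Otherwise keep $x_p$.

Relative to the law of $x_p$, the maximum has density $\Pr[t_p<z]+\Pr[t_p\le z]=1+\varphi_p(z)$. Likewise, the minimum has density $1-\varphi_p(z)$. So $x_p^S$ has density $1+a_p\varphi_p$. Moreover,
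$$\mathbb E[x_p^S-x_p]=a_pg_p,\qquad \mathbb E(x_p^S-x_p)^2\le\mathbb E|x_p^S-x_p|=|a_p|g_p\le\sigma\sqrt{\lambda/m}.$$

For $\delta\in J$, consider the change
$$\Delta_\delta=Y_\delta(x^S)-Y_\delta(x)=\langle x^S-x,y^\delta\rangle/\nu_\delta.$$
Its mean is $\theta\sigma\sum_{\delta'\in S}\langle\xi^{\delta'},y^\delta\rangle/\nu_\delta$. By (1) and (2), this is within $5\sigma\lambda/\nu_\delta\le15\lambda/\sqrt m$ of $\mathbf 1[\delta\in S]\,\gamma_\delta$.

The change $\Delta_\delta$ is a sum of independent terms. Its variance is at most $\sigma\sqrt{\lambda/m}$, because $\langle y^\delta,y^\delta\rangle\le\nu_\delta^2$. Each centred term is at most $2/\nu_\delta\le6/(\sigma\sqrt m)$ in absolute value. Bernstein's inequality with $u=\lambda^2$ now gives
$$\left|\Delta_\delta-\mathbf 1[\delta\in S]\,\gamma_\delta\right|\le\frac{15\lambda}{\sqrt m}+\frac{\sqrt{2\sigma}\,\lambda^{5/4}}{m^{1/4}}+\frac{4\lambda^2}{\sigma\sqrt m}\le\frac\tau5\tag{4}$$
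for all $\delta\in J$, except with probability $2ne^{-\lambda^2}\le n^{-\lambda}$. For the last step of (4), the assumption on $m$ bounds the three terms by $0.015\tau$, $0.045\tau$ and $0.004\tau$.

Suppose that (4) holds and that all of $S$ is on the shortlist at $x$. Let $Y^*=\max_{\delta\in J}Y_\delta(x)$. By (3), every $\delta\in S$ has
$$Y_\delta(x^S)\ge Y^*-2\eta_\delta+\gamma_\delta-\tau/5\ge Y^*+3\tau/10.$$
Every other offset has $Y_\delta(x^S)\le Y^*+\tau/5$. So $x^S$ lies in
$$\operatorname{Top}_S=\{z:\ Y_\delta(z)>Y_{\delta'}(z)\text{ for all }\delta\in S,\ \delta'\in J\setminus S\}.$$
We conclude that
$$\Pr[S\subseteq\text{shortlist}]\le\Pr[x^S\in\operatorname{Top}_S]+n^{-\lambda}.\tag{5}$$

**Step 3: Counting.** Let $Z_\delta(z)=\sum_{p\in F}(\sigma/g_p)\,\xi_p^\delta\,\varphi_p(z_p)$. The density of $x^S$ relative to the law of $x$ is
$$\prod_{p\in F}\bigl(1+a_p\varphi_p(z_p)\bigr)\le\exp\Bigl(\theta\sum_{\delta\in S}Z_\delta(z)\Bigr)\le\sum_{\delta\in J}e^{\theta\lambda Z_\delta(z)}.$$
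The right side does not depend on $S$.

Each $Z_\delta(x)$ is a sum of at most $m$ independent centred terms in $[-1,1]$. Hoeffding's lemma gives $\mathbb E\,e^{\theta\lambda Z_\delta(x)}\le e^{\theta^2\lambda^2m/2}=e^{\lambda/2}$. The sets $\operatorname{Top}_S$ with $|S|=\lambda$ are pairwise disjoint, so
$$\sum_S\Pr[x^S\in\operatorname{Top}_S]\le ne^{\lambda/2}\le e^\lambda.$$

Let $H$ be the size of the shortlist. Summing (5) over the at most $n^\lambda$ sets $S$ gives $\mathbb E\binom H\lambda\le e^\lambda+1$. Since $\binom{8\lambda}\lambda\ge8^\lambda>e^{2\lambda}$, Markov's inequality yields $\Pr[H\ge8\lambda]\le2e^{-\lambda}$. Adding the probability that (1) fails completes the proof. ∎

### 4.4 Complexity

*Proof of Theorem 1.* Correctness and query time were shown in Section 4.2. One round of Algorithm 1 handles $O(nL/B^2)$ cores in $O(n\log n)$ time each. These bounds grow geometrically as $B$ is halved. So scale $L$ costs $\tilde O(n^2L/B^2)$, where $B$ is the final value. This is always $\tilde O(n^3)$.

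Now let $T$ be $\sigma$-noisy. For a scale with $L\ge2\cdot10^6\lambda^7/\sigma^6$, let $B^*$ be the largest power of two that is at most $\sigma^3\sqrt{L/\lambda}/70$. It lies between 1 and the initial value of $B$. At spacing $B^*$, every core has $m\ge L/2$, and
$$b<2B^*\le\frac{\sigma^3}{24}\sqrt{m/\lambda}.$$
So Lemma 2 applies to every core and every node.

There are at most $2n^3$ such pairs per scale, and they do not depend on the data. By a union bound, with probability $1-O(n^{-4})$ every such scale stops at some $B\ge B^*$. On the smaller scales we only use $B\ge1$. In both cases,
$$B=\Omega\bigl(\sigma^3\sqrt L/\lambda^{7/2}\bigr).\tag{6}$$
Each of the $O(\log n)$ scales therefore costs $\tilde O(n^2/\sigma^6)$. The failure event adds $\tilde O(n^3\cdot n^{-4})$ to the expectation. ∎

## 5 Parameter Selection

We now turn interval queries into motifs. All time bounds in this section hold in expectation and with probability $1-O(n^{-4})$. The outputs are always correct.

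### 5.1 Learning k and l Together

**Theorem 2.** *For a $\sigma$-noisy TS, the following can be computed for all lengths $l$ together:*

*(a) the exact matrix profile, top pair motif and top discord, in $\tilde O(n^2/\sigma^6)$ time, using $\tilde O(n)$ working memory besides the output;*

*(b) the complete neighbour list of every window, in $\tilde O(n^2/\sigma^6)$ time;*

*(c) the approximate $k$-Motiflets and their extents for all $k\le K$, in $\tilde O(n^2/\sigma^6)+O(Kn^2)$ time.*

*Proof.* (b) For each window, keep the maximal intervals of still available offsets in a heap, ordered by the answers to their interval queries. Take the best answer $\delta$ and remove the offsets within $l/2$ of it. This splits one interval into at most two. It affects no other interval, since the intervals are separated by the zones around windows chosen earlier. Each list entry thus costs at most two queries. In total there are $\sum_l n\cdot O(n/l)=O(n^2\log n)$ queries.

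(c) For one window, the extents of all its candidates follow from $O(\min(K,2n/l)^2)$ pairwise distances. For $K\le n$, splitting the sum at $l=2n/K$ gives
$$\sum_l n\min(K,2n/l)^2=O(Kn^2).$$

(a) The time bound follows from (b). To save memory, we drop the quadratic table of prefix sums and handle one core at a time, after a first pass that determines $B$. One fast Fourier transform gives the sums $\sum_{p\in C}t_pt_{p+\delta}$ for all $\delta$ in $O(n\log n)$ time, as in [2].

The admissible offsets of a window form at most two intervals. Over all windows with core $C$, their end points take only $O(B)$ values. So only $O(B\log n)$ nodes are consulted, and these store $\tilde O(B)$ offsets. For each such offset we tabulate the at most $2B$ partial sums of products next to the two ends of $C$. Every required score then costs $O(1)$. The tables take $\tilde O(B^2)\le\tilde O(n)$ time and space per core. ∎

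Schäfer and Leser choose $k$ from elbows in the curve of extents, and $l$ from a normalized area under that curve. Part (c) supplies the curves that their approximate algorithm produces, for every length. For constant $\sigma$, their rules can therefore search all lengths within their bound for one length, up to logarithmic factors.

### 5.2 A Known Motif Length

**Theorem 3.** *For a $\sigma$-noisy TS and one length $l$, the exact matrix profile and all neighbour lists can be computed in $\tilde O(n^2/(\sigma^3\sqrt l))$ time. The approximate $k$-Motiflets for all $k\le K$ take $O(nK^2\sqrt l)$ additional time.*

*Proof.* The windows of length $l$ have only $O(n/B)$ distinct cores. We run Algorithm 1 on these alone, and compute and store their sums of products by Fourier transforms. By (6), this costs $\tilde O(n^2/B)=\tilde O(n^2/(\sigma^3\sqrt l))$.

Any distance between two windows of length $l$ now follows from one stored sum and at most $2B=O(\sqrt l)$ further products. The $O(n^2/l)$ interval queries thus cost $\tilde O(n^2/\sqrt l)$ in total. The extents need $O(nK^2)$ distances. ∎

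## 6 Lower Bounds

We examine two ways in which Theorem 2 might be improved: by lowering the exponent, and by dropping the noise.

### 6.1 Quadratic Time Is Needed with Noise

The pan matrix profile has quadratic size. We show that a single pair motif already needs quadratic time.

We use a theorem of Karthik and Manurangsi [18, Theorem 1.4 and the remark after it]. Under the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ there is a $d=(\log N)^{O(1)}$ such that the closest pair among $N$ points of $\{0,1\}^d$ cannot be found in $O(N^{2-\varepsilon})$ time. We assume SETH for randomized algorithms.

**Theorem 4.** *Assume SETH and let $\varepsilon>0$. No $O(n^{2-\varepsilon})$-time algorithm finds the top pair motif of a given length with probability at least $2/3$ on every $\frac3{16}$-noisy binary TS. This holds already for polylogarithmic lengths.*

*Proof.* We write bits as $\pm1$. Given $z^1,\dots,z^N\in\{\pm1\}^d$, finding the closest pair amounts to finding $M=\max_{i\ne j}\langle z^i,z^j\rangle$.

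Put $r=d\lceil\log^2N\rceil$ and $l=2dr$. Let $w^i$ consist of $r$ copies of $(z^i_1,1,z^i_2,1,\dots,z^i_d,1)$. Draw one uniform mask $\pi\in\{\pm1\}^l$. For each $i$, write down the block $(\pi_uw^i_u/2)_{u\le l}$ followed by $l$ zeros. This gives a signal $f$ of length $n=2lN$. Finally, draw independent samples $t_p\in\{\pm1\}$ with means $f_p$. For every mask, the result is $\frac3{16}$-noisy after rescaling to $\{0,1\}$.

Let $I$ have length $l$ and let $\delta$ be admissible. Each mask bit, and the private randomness of each sample, affects at most two terms of $\sum_{p\in I}t_pt_{p+\delta}$ and at most one term of $\sum_{p\in I}t_p$. By McDiarmid's inequality, with probability $1-o(1)$ all these sums are within $O(\sqrt{l\log n})$ of their means.

The second sum has mean zero. So does the first, unless $2l$ divides $\delta$. In that case, $I$ meets at most one block, in a prefix or a suffix. The mean is then a quarter of the corresponding partial sum of the products $w^i_uw^j_u$, for some $i\neq j$. These products come in consecutive pairs with sum 0 or 2. Hence a partial sum exceeds the full sum $r(d+\langle z^i,z^j\rangle)$ by at most 1, and the full sum is attained when $I$ is the block.

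The top pair motif therefore has correlation
$$\frac{d+M}{8d}\pm O\left(\sqrt{\frac{\log n}l}\right)=\frac{d+M}{8d}\pm o(1/d).$$
This determines $M$, and the two blocks involved form a closest pair. Since $n=\tilde O(N)$, the theorem follows. ∎

### 6.2 Noise Is Needed for Quadratic Time

A clique of size $3c$ in an $N$-vertex graph can be detected in $N^{\omega c+o(1)}$ time, where $\omega$ is the matrix multiplication exponent [19]. The clique conjecture says that this exponent is optimal. It also says that combinatorial algorithms, meaning those that avoid fast matrix multiplication, need $N^{3c-o(1)}$ time [20].

**Theorem 5.** *Suppose that the pan matrix profile of every binary TS can be computed in $O(n^\beta)$ time, where $\beta\ge2$. Then for every fixed $c\ge2$, a randomized combinatorial reduction detects $3c$-cliques in $O(N^{\beta(c+2)})$ time. Under the clique conjecture, therefore, $\beta\ge\omega$, and $\beta\ge3$ for combinatorial algorithms.*

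*Proof.* As in [19], we split a clique into three parts. They will be represented by the start of a window, its end, and the offset of its neighbour.

**Encoding cliques.** Let the vertices be $0,\dots,N-1$, and put $Q=(2N)^c$. Write the residues modulo $Q$ with $c$ digits in base $2N$. Call a residue a *clique* if its digits are pairwise adjacent vertices. Two cliques are *joined* if every vertex of one is adjacent to every vertex of the other.

For a clique $a$ and a residue $j$, let $\operatorname{pen}(a,j)$ count the pairs $(i,i')\in[c]^2$ for which the following condition fails:

> $j_i-a_i$ is a vertex adjacent to $a_{i'}$, and if $i\ne i'$, it is also adjacent to the vertex $j_{i'}-a_{i'}$.

Adding two cliques causes no carries. So $\operatorname{pen}(a,j)=0$ exactly if $j-a \bmod Q$ is a clique joined to $a$.

Each condition depends on $j$ only through $(j_i,j_{i'})$. Let $v(j)\in\{0,1\}^d$, with $d=c^2(2N)^2$, be the indicator vector of the $c^2$ tuples $(i,i',j_i,j_{i'})$. Then $\operatorname{pen}(a,j)=\langle u(a),v(j)\rangle$ for a suitable $u(a)\in\{0,1\}^d$. If $a$ is not a clique, put $u(a)=0$.

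*Doubling* a bit string replaces 0 by 01 and 1 by 10. A bar denotes the complement. Let $U_a$ and $W_j$ be the doublings of $\overline{u(a)}$ and $v(j)$, both of length $D=2d$. For a clique $a$, their Hamming distance is
$$\operatorname{Ham}(U_a,W_j)=2\bigl(d-\|u(a)\|_1-c^2\bigr)+4\operatorname{pen}(a,j).\tag{7}$$

**The series.** Let the *marker* $\kappa$ be the doubling of $50D$ uniform random bits. The series consists of a first part, the two bits 01, and a second part. Each part has $10Q$ *units* of length $102D$, numbered $j=0,\dots,10Q-1$. Subscripts are read modulo $Q$.

- In the first part, unit $j$ is $U_j\,\kappa\,U_j$ for $j<5Q$, and $\overline{U_j}\,\kappa\,\overline{U_j}$ otherwise.
- In the second part, unit $j$ is $\overline{W_j}\,\kappa\,W_j$.

The total length is $n=O(N^{c+2})$.

With probability $1-o(1)$, every substring of length $100D$ other than a planted marker differs from $\kappa$ in at least $10D$ places. Indeed, all but $2D+2$ of its positions lie in markers. Each of these is compared with a different position of $\kappa$, and so mismatches with probability at least $1/2$. The expected number of mismatches is thus at least $48D$, and each random bit affects at most four comparisons. McDiarmid's inequality bounds the failure probability by $ne^{-\Omega(D)}$. Assume this property from now on.

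**Good offsets.** For cliques $a,a'$, let $I$ be the window in the first part that begins with the marker of unit $a$ and ends with the marker of unit $9Q+a'$. It contains $w$ markers, where $8Q<w\le10Q$.

Call an offset *good* if it maps all these markers onto markers of the second part. It then maps unit $j$ to unit $j+e$, where $-a\le e<Q-a'$. Each of the $w-2$ inner units contributes exactly $D$ mismatches, because one string is compared with both $W_{j+e}$ and its complement. So the Hamming distance at a good offset is
$$(w-2)D+\operatorname{Ham}(U_a,W_{a+e})+\operatorname{Ham}(U_{a'},W_{a'+e})\le wD.\tag{8}$$

**Other offsets.** Every other admissible offset has Hamming distance above $wD$. To see this, let $r$ be the number of markers of $I$ that do not land on planted markers. If $r>w/10$, the distance is at least $10Dr>wD$.

Suppose that $r\le w/10$. The two separating bits put the parts out of phase, so the remaining markers all land in one part. This cannot be the first part. An admissible shift by whole units moves $I$ by at least $4Q$ units, which would give $r\ge3Q>w/10$. So they land in the second part, and $r\ge1$ because the offset is not good. At least $w-r-2$ inner units are aligned, and the distance is at least
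$$10Dr+(w-r-2)D>wD.$$

**Normalization.** Write the bits as $\pm1$ and let $l=|I|$. By doubling, $I$ and its good shifts have sum zero, and every window has a sum $\Sigma$ with $|\Sigma|\le2$. A window at Hamming distance $h$ from $I$ has correlation $(l-2h)/\sqrt{l^2-\Sigma^2}$. For a good offset, this is at least $(l-2wD)/l$. For any other offset, it is at most $(l-2wD-2)/(l-2)$, which is smaller.

The nearest neighbour of $I$ is therefore at a good offset that minimizes (8). By (7), its distance tells us whether $\operatorname{pen}(a,a+e)=\operatorname{pen}(a',a'+e)=0$ for some $e$ with $-a\le e<Q-a'$. Every clique lies in this range. So this happens exactly if some clique is joined to both $a$ and $a'$.

The graph has a $3c$-clique exactly if this holds for some joined pair $a,a'$. We check all pairs with $O(Q^2)$ lookups in the pan matrix profile. The last sentence of the theorem follows by taking $c$ large. ∎

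Flipping each bit with probability $1/(100n)$ makes these instances $\sigma$-noisy with $\sigma=\Theta(1/n)$, and leaves them unchanged with probability at least $0.99$. Under the clique conjecture, a combinatorial algorithm with running time $\tilde O(n^2/\sigma^\alpha)$ must therefore have $\alpha\ge1$. Algorithm 1 is combinatorial and achieves $\alpha=6$.

## 7 Conclusion

For a bounded TS with a constant level of independent noise, an unknown motif length costs only logarithmic factors. The exact nearest neighbours and pair motifs of all lengths can be computed in near-quadratic time, which is optimal under SETH. The approximate $k$-Motiflets of all lengths add only the $O(kn^2)$ term that one length required before. Without noise, combinatorial algorithms for the pan matrix profile need essentially cubic time under the clique conjecture, even on binary data.

These results are asymptotic. The constants and logarithmic factors in our analysis are large, and we have not evaluated an implementation. The bound for all lengths beats cubic time only if $\sigma$ is well above $n^{-1/6}$. Open problems are the best exponent of $1/\sigma$, the best dependence on $l$ for a single length, and a similar saving for exact top $k$-Motiflets with $k\ge3$.

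## References

[1] P. Schäfer, U. Leser. Motiflets - Simple and Accurate Detection of Motifs in Time Series. arXiv:2206.03735, 2022.

[2] C.-C. M. Yeh et al. Matrix Profile I: All Pairs Similarity Joins for Time Series. ICDM 2016.

[3] Y. Zhu et al. Matrix Profile II: Exploiting a Novel Algorithm and GPUs to Break the One Hundred Million Barrier for Time Series Motifs and Joins. ICDM 2016.

[4] A. Mueen. Enumeration of Time Series Motifs of All Lengths. ICDM 2013.

[5] M. Linardi, Y. Zhu, T. Palpanas, E. Keogh. Matrix Profile Goes MAD: Variable-Length Motif and Discord Discovery in Data Series. Data Mining and Knowledge Discovery, 2020. arXiv:2008.13447.

[6] F. Madrid et al. Matrix Profile XX: Finding and Visualizing Time Series Motifs of All Lengths using the Matrix Profile. ICBK 2019.

[7] T. Nakamura, M. Imamura, R. Mercer, E. Keogh. MERLIN: Parameter-Free Discovery of Arbitrary Length Anomalies in Massive Time Series Archives. ICDM 2020.

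[8] T. S. Ranade. Panache: One-Pass Motif Discovery at Every Window Length. arXiv:2607.17481, 2026.

[9] Y. Li, L. H. U, M. L. Yiu, Z. Gong. Quick-Motif: An Efficient and Scalable Framework for Exact Motif Discovery. ICDE 2015.

[10] M. Ceccarello, J. Gamper. Fast and Scalable Mining of Time Series Motifs with Probabilistic Guarantees. PVLDB, 2022.

[11] K. Bringmann, F. Grandoni, B. Saha, V. Vassilevska Williams. Truly Sub-cubic Algorithms for Language Edit Distance and RNA-Folding via Fast Bounded-Difference Min-Plus Product. FOCS 2016.

[12] J. Alman, V. Vassilevska Williams. Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs. arXiv:2610.06783, 2026.

[13] D. Spielman, S.-H. Teng. Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. Journal of the ACM, 2004.

[14] A. Andoni, R. Krauthgamer. The Smoothed Complexity of Edit Distance. ACM Transactions on Algorithms, 2012.

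[15] R. Beier, B. Vöcking. Typical Properties of Winners and Losers in Discrete Optimization. SIAM Journal on Computing, 2006.

[16] H. Röglin, S.-H. Teng. Smoothed Analysis of Multiobjective Optimization. FOCS 2009.

[17] S. Chatterjee. A General Method for Lower Bounds on Fluctuations of Random Variables. Annals of Probability, 2019.

[18] Karthik C. S., P. Manurangsi. On Closest Pair in Euclidean Metric: Monochromatic is as Hard as Bichromatic. ITCS 2019. arXiv:1812.00901.

[19] J. Nešetřil, S. Poljak. On the Complexity of the Subgraph Problem. Commentationes Mathematicae Universitatis Carolinae, 1985.

[20] A. Abboud, A. Backurs, V. Vassilevska Williams. If the Current Clique Algorithms Are Optimal, So Is Valiant's Parser. FOCS 2015.

[21] S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.
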